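# Resolution-Independent Error Bounds for Inexact Gradients in Bilevel Imaging

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction. 2 Problem Formulation. 3 Gradient Estimates on the Pixel Grid. 4 Error Bounds for Inexact Gradients. 5 Conclusions and Future Work.

## 1 Introduction

Variational methods recover an image from noisy data by minimising a data fit plus a weighted regulariser. Bilevel optimisation learns the weights from examples. The gradient of its upper level loss involves a reconstruction and a linear system, which are only solved to accuracies $\delta_1$ and $\delta_2$. Power and Pawley (2021, Lemma 4.1) bound the resulting gradient error $e$ by

$$\|e\|\le C_H\big(M_\Phi\delta_1+\|\tilde\Phi\|\big)\big(\delta_1+\delta_2+M_H\delta_1\|\tilde w\|\big)+M_\Phi\delta_1\|\tilde w\|. \tag{1}$$

Here $\tilde\Phi$ and $\tilde w$ are the computed mixed derivative and adjoint vector, $C_H$ bounds the inverse Hessian, and $M_\Phi,M_H$ are Lipschitz constants of the mixed derivative and the Hessian. They apply (1) to total variation (TV) regularisation of 1D signals. They ask for a tighter bound, an *a priori* bound, and extensions to images and to many parameters.

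The closest later result is that of Ehrhardt and Roberts (2023, Theorems 9 and 10), who give *a posteriori* and *a priori* bounds for general smooth losses. Their bound drives the adaptive method of Salehi et al. (2023), and Bogensperger et al. (2024) prove a primal-dual analogue. Newton corrections give quadratic accuracy on a fixed problem (Ye et al. 2024; Dong et al. 2025). These analyses rely on the smoothness of the Hessian in operator norm. For TV on an $N\times N$ grid, the Lipschitz constants of the Hessian and its inverse grow at least like $N$ (Section 2.3).

The aim of this paper is to remove that dependence on the resolution. We consider smoothed TV on a periodic grid, with one weight per pixel or edge and a squared loss. Statements 2–4 require an additional term $\frac\varepsilon2\|\nabla u\|^2$ with $\varepsilon>0$ in the lower level objective. They involve the ratio $\kappa=1+2\alpha/(\gamma\varepsilon)$, where $\alpha$ bounds the weights and $\gamma$ is the TV smoothing parameter.

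1. We give computable error bounds that do not involve $M_H$. On the TV problem of Power and Pawley, the new bound is never larger than (1) and needs no extra solve (Theorem 4.1).
2. Suppose the weights are regular (for example constant), and the data and forward operator are bounded in $\ell^4$. Then the computable bound is at most $C(\delta_1+\delta_2)$, for every $\kappa$, with $C$ independent of $N$ (Theorem 4.2).
3. For arbitrary bounded weights and data, the $\ell^1$ error is at most $C(1+\|\tilde u-u^\star\|)(\delta_1^s+\delta_2)$, with $C$ independent of $N$. Here $\delta_1,\delta_2\le1$, and $\tilde u-u^\star$ is the computed reconstruction error. Any $0<s\le1$ with $s<2/\sqrt\kappa$ is allowed when $\delta_1$ measures the energy error. Any $0<s\le1$ with $s<2/(\sqrt\kappa-1)$ is allowed when it measures the Euclidean residual (Theorem 4.3).
4. Both limiting exponents are optimal, already for anisotropic TV denoising with bounded data (Theorem 4.5).

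For arbitrary weights, a resolution-independent linear bound therefore holds for $\kappa<4$ and fails for $\kappa>4$ under the first stopping rule. Under the second, it holds for $\kappa<9$ and fails for $\kappa>9$.

Section 2 sets up the problem and Section 3 proves a regularity estimate that serves as a tool. Section 4 contains the error bounds, and Section 5 lists what remains open.

## 2 Problem Formulation

### 2.1 Learning TV weights on a pixel grid

Images are real functions on $(\mathbb Z/N\mathbb Z)^2$, $N\ge2$. The discrete gradient $\mathcal A=(\mathcal A_1,\mathcal A_2)$ is given by $\mathcal A_ju(x)=N(u(x+e_j)-u(x))$.

The regulariser is a sum over *sites* $i$. For isotropic TV a site is a pixel and $[\mathcal Au]_i\in\mathbb R^2$. For anisotropic TV it is an edge and $[\mathcal Au]_i\in\mathbb R$. Every pixel or site has mass $N^{-2}$ in inner products and in the norms $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$.

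Let $\rho(\xi)=\rho_\gamma(|\xi|)$, where

$$\rho_\gamma(t)=\frac{t^2}{\gamma}-\frac{|t|^3}{3\gamma^2}\quad(|t|\le\gamma),\qquad \rho_\gamma(t)=|t|-\frac\gamma3\quad(|t|>\gamma).$$

Differentiation shows that $|D\rho|\le1$, that $0\preceq D^2\rho\preceq(2/\gamma)I$, and that $D^2\rho$ is $(2/\gamma^2)$-Lipschitz.

Fix $\alpha>0$ and $\lambda,\varepsilon\ge0$. For weights $0\le\theta_i\le\alpha$, the reconstruction $\hat u(\theta)$ minimises

$$E(u)=\tfrac12\|Bu-y\|^2+\tfrac\lambda2\|u\|^2+\tfrac\varepsilon2\|\mathcal Au\|^2+\langle\theta,\rho(\mathcal Au)\rangle .$$

The upper level loss is $L(\theta)=\frac12\|\hat u(\theta)-u^\star\|^2$. We assume $\mu:=\lambda+\lambda_{\min}(B^\top B)>0$. The $\varepsilon$-term is customary in function space treatments of bilevel learning (De los Reyes and Schönlieb 2013), and spatially varying weights are studied by Hintermüller and Rautenberg (2017).

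For a field $A$ of symmetric $2\times2$ matrices, put $H_A=B^\top B+\lambda I+\mathcal A^\top A\mathcal A$. The Hessian $H(u)$ of $E$ is $H_A$ with $A=\varepsilon I+\theta D^2\rho(\mathcal Au)$, a diagonal matrix in the anisotropic case. Write

$$\Delta=\frac{2\alpha}\gamma,\qquad\text{and, if }\varepsilon>0,\qquad \kappa=1+\frac\Delta\varepsilon,\quad K=\sqrt\kappa,\quad p_\kappa=\frac{2K}{K-1}.$$

Then $\varepsilon I\preceq A\preceq\kappa\varepsilon I$.

The energy norm is $\|v\|_V^2=\|v\|^2+(\varepsilon/\mu)\|\mathcal Av\|^2$. Its dual norm satisfies $\|\cdot\|_*\le\|\cdot\|$ and can be evaluated by FFT. With $c=\min\{\|\mathcal A\|,\sqrt{\mu/\varepsilon}\}$, we have

$$\langle H(u)v,v\rangle\ge\mu\|v\|_V^2,\qquad\|\mathcal Av\|\le c\|v\|_V,\qquad\|\mathcal A^\top g\|_*\le c\|g\|.$$

### 2.2 Approximating the upper level gradient

The exact gradient is $\nabla L=\Phi w$, where

$$\Phi v=-D\rho(\mathcal A\hat u)\cdot\mathcal Av,\qquad H=H(\hat u),\qquad b=\hat u-u^\star,\qquad w=H^{-1}b.$$

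Replacing $\hat u$ by an approximation $\tilde u$ gives $\tilde\Phi$, $\tilde H$ and $\tilde b$. Throughout, we assume

$$\|\hat u-\tilde u\|_V\le\delta_1,\qquad\|\tilde b-\tilde H\tilde w\|_*\le\delta_2. \tag{2}$$

By strong convexity, the first condition holds when $\|\nabla E(\tilde u)\|_*\le\mu\delta_1$. In particular, it follows from the usual Euclidean stopping rule

$$\|\nabla E(\tilde u)\|\le\mu\delta_1. \tag{3}$$

The error is $e=\Phi w-\tilde\Phi\tilde w$. If a single common weight is learnt, the error in its derivative is $\langle e,1\rangle$, and $|\langle e,1\rangle|\le\|e\|_1\le\sqrt2\|e\|$.

### 2.3 Challenges at high resolution

Let $\theta\equiv\alpha$ and $\varepsilon>0$. Let $v$ equal $\gamma/N$ at one pixel and vanish elsewhere. Then

$$\langle(H(0)-H(v))v,v\rangle=\Delta\|\mathcal Av\|^2,\qquad\|\mathcal Av\|=2\gamma/N,\qquad\|v\|=\gamma/N^2.$$

Hence $M_H$ is at least of order $N^4$ in the Euclidean norm, and of order $N$ in the energy norm.

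The inverse Hessian has the same problem. For $B=I$ the Hessians are uniformly bounded and coercive in the energy norm, so the lower bound $N$ carries over. In the Euclidean norm, take $N$ even and $v=(\gamma/N)(x_1\bmod2)$. This vector has norm $O(1/N)$, yet it changes the action of the inverse Hessian on $\cos(2\pi x_1/N)$ by an amount of order one.

## 3 Gradient Estimates on the Pixel Grid

### 3.1 Introduction

We need $\ell^p$ bounds for $\mathcal Av$ when $v$ solves a system with matrix $H_A$. In the continuum, Meyers (1963) proved such bounds for some $p>2$. The optimal planar range $p<p_\kappa$ follows from the work of Astala (1994); see Leonetti and Nesi (1997) and Astala, Iwaniec and Saksman (2001). The discrete versions of Gloria and Otto (2011) and Badr and Russ (2012) give an unspecified exponent above 2. We need the whole range, so a proof is included.

The proof compares the grid with the continuum at an intermediate scale, in the spirit of Caffarelli and Peral (1998). It uses the div-curl argument of Murat and Tartar (see Tartar 2009) and a square function estimate of Dorronsoro (1985).

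We write $\lesssim$ for inequality up to a constant independent of $N$ and of the scales chosen below. Bilinear interpolation transfers the Poincaré and Sobolev inequalities to the grid, with uniform constants. In particular,

$$\|v-\operatorname{mean}v\|_p\le C_p\|\mathcal Av\|\quad(p<\infty),\qquad\|v\|_\infty\le\tau\|\mathcal Av\|_p+C_{p,\tau}\|v\|\quad(p>2,\ \tau>0). \tag{4}$$

### 3.2 An estimate in the plane

In this subsection and in Lemma 3.3, norms refer to Lebesgue measure on $\mathbb R^2=\mathbb C$. Let $\mathcal S$ be the Beurling transform, the $L^2$ isometry with $\mathcal S\bar\partial=\partial$.

**Theorem 3.1** (Astala, Iwaniec and Saksman 2001). *If $\|\nu\|_\infty\le k<1$ and $1+k<p<1+1/k$, then $I-\nu\mathcal S$ is invertible on $L^p(\mathbb C)$.*

Since $\mathcal S$ is bounded on $L^p$, every compactly supported $\Psi\in W^{1,p}$ satisfies

$$\|D\Psi\|_p\le C(k,p)\,\|\bar\partial\Psi-\nu\,\partial\Psi\|_p. \tag{5}$$

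The constant is uniform in $\nu$. Otherwise we could translate a sequence of counterexamples to have disjoint supports, and obtain a single $\nu$ contradicting Theorem 3.1.

Tile the plane by squares $Q$ of side $M$, and define

$$\|f\|_{p,M}^p=\sum_Q M^2\big(\operatorname{avg}_Q|f|^2\big)^{p/2}.$$

For $p\ge2$ we have $\|f\|_{p,M}\le\|f\|_p$. Replacing each $Q$ in the average by a fixed dilate $CQ$ gives an equivalent norm.

**Lemma 3.2.** *Let $0<k<1$ and $2\le p<1+1/k$. For smooth compactly supported $\Psi$ and all $M>0$,*

$$\|D\Psi\|_{p,M}\le C(k,p)\,\big\|(|\bar\partial\Psi|-k|\partial\Psi|)_+\big\|_{p,M}.$$

*Proof.* By scaling, take $M=1$. Choose $\nu$ compactly supported, with $|\nu|\le k$, so that $g=\bar\partial\Psi-\nu\partial\Psi$ has modulus $(|\bar\partial\Psi|-k|\partial\Psi|)_+$.

The function $f_Q=(I-\nu\mathcal S)^{-1}(g1_Q)\in L^p$ equals $g1_Q+\nu\mathcal Sf_Q$. It therefore has compact support, lies in $L^2$, and satisfies $\|f_Q\|_2\le\|g1_Q\|_2/(1-k)$. Let $\Psi_Q\in W^{1,p}_{\rm loc}$ be its Cauchy transform, shifted to have mean zero on $3Q$. Then

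$$(\bar\partial-\nu\partial)\Psi_Q=g1_Q,\qquad\|D\Psi_Q\|_2+\|\Psi_Q\|_{L^p(3Q)}\lesssim\|g1_Q\|_2 .$$

Take cut-offs $\chi_Q$ equal to 1 on $Q$ and supported in $3Q$. The finite sum $\Psi'=\sum_Q\chi_Q\Psi_Q$ satisfies $\|D\Psi'\|_{p,1}\lesssim\|g\|_{p,1}$. Moreover,

$$(\bar\partial-\nu\partial)(\Psi'-\Psi)=\sum_Q\Psi_Q\,(\bar\partial\chi_Q-\nu\,\partial\chi_Q),$$

and the right-hand side has $L^p$ norm $\lesssim\|g\|_{p,1}$. Applying (5) to $\Psi'-\Psi$ completes the proof. □

### 3.3 Passing to the lattice

Let $\nabla$ and $\nabla^-$ denote forward and backward differences with unit step. Functions on $\mathbb Z^2$ are extended to be constant on unit squares.

**Lemma 3.3.** *Let $0<k_0<1$ and $2\le p<1+1/k_0$. Let $u$, $v$ and $g\ge0$ be finitely supported on $\mathbb Z^2$. Put $G=\nabla u$ and $J=(\nabla_2^-v,-\nabla_1^-v)$. If $|G-J|\le k_0|G+J|+g$, then $\|G\|_p\le C(k_0,p)\|g\|_p$.*

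*Proof.* Write $X=G+J$, $Y=G-J$ and $W=|G|+|J|$. Fix $k\in(k_0,1)$ with $p<1+1/k$. Then $|Y|^2\le k^2|X|^2+Cg^2$.

Let $\psi\ge0$ be a smooth even function with integral 1, supported in the unit disc. For integers $1\le m\le M$, let a bar denote convolution with $\psi_m=m^{-2}\psi(\cdot/m)$.

*Step 1: averaging.* Define

$$\Gamma_m=\overline{G\cdot J}-\bar G\cdot\bar J,\qquad T=\overline{|X|^2}-|\bar X|^2\ge0.$$

Since $|X|^2-|Y|^2=4G\cdot J$, we have $\overline{|Y|^2}=|\bar Y|^2+T-4\Gamma_m$. Averaging the pointwise inequality gives

$$|\bar Y|^2+(1-k^2)T\le k^2|\bar X|^2+\sigma^2,\qquad\sigma^2:=C\,\overline{g^2}+4|\Gamma_m|.$$

Hence $|\bar Y|\le k|\bar X|+\sigma$ and $\overline{|X|^2}\lesssim|\bar X|^2+\sigma^2$.

Put $\Psi=\bar u+i\bar v$. If differences were derivatives, $2|\partial\Psi|$ and $2|\bar\partial\Psi|$ would equal $|\bar X|$ and $|\bar Y|$. The discrepancy at $x$ is $\lesssim\sup_{B(x,1)}|D^2\Psi|$. By the discrete Poincaré inequality, this is $\lesssim m^{-1}(\operatorname{avg}_{B(x,Cm)}W^2)^{1/2}$. Lemma 3.2 therefore gives

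$$\|\bar X\|_{p,M}\lesssim\|\sigma\|_{p,M}+m^{-1}\|W\|_{p,M}.$$

Also $W\le2|X|+g$ and $\int_Q|X|^2\le\int_{3Q}\overline{|X|^2}$. Combining these bounds,

$$\|W\|_{p,M}\lesssim\|g\|_p+\big\||\Gamma_m|^{1/2}\big\|_{p,M}+m^{-1}\|W\|_{p,M}. \tag{6}$$

*Step 2: estimating $\Gamma_m$.* For every affine function $\ell$,

$$\Gamma_m(x)=\int\psi_m(x-y)\,\nabla(u-\ell)(y)\cdot\big(J(y)-\bar J(x)\big)\,dy.$$

Since $\nabla^-\cdot J=0$, summation by parts moves the difference onto $\psi_m$. Thus

$$|\Gamma_m(x)|\lesssim\beta_m(x)\big(\operatorname{avg}_{B(x,2m)}|J|^2\big)^{1/2},\qquad\beta_m(x)=\frac1m\inf_\ell\big(\operatorname{avg}_{B(x,3m)}|u-\ell|^2\big)^{1/2}.$$

Let $W_Q^2=\operatorname{avg}_{CQ}W^2$, with $C$ a large absolute constant. We claim that

$$\sum_{m\le M\text{ dyadic}}\operatorname{avg}_Q\beta_m^2\lesssim W_Q^2. \tag{7}$$

Split $u=u^\circ+(u-u^\circ)$ with $u^\circ=\psi*u$. Both $|u-u^\circ|$ and $|Du^\circ|$ are bounded by a multiple of the sum of $|G|$ over nearby pixels. So $u-u^\circ$ contributes $\lesssim\sum_mm^{-2}W_Q^2$ to (7).

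Subtract a constant from $u^\circ$ and apply a cut-off equal to 1 on $9Q$. This gives $f\in H^1(\mathbb R^2)$ with $\|Df\|_2^2\lesssim M^2W_Q^2$. At the point $x$, choose $\ell(x+y)=\bar f(x)+D\bar f(x)\cdot y$. For $|y|\le3m$,

$$\big|e^{iy\cdot\xi}-\hat\psi(m\xi)(1+iy\cdot\xi)\big|\lesssim\min\{m^2|\xi|^2,1\}.$$

The sum of $m^{-2}\min\{m^4|\xi|^4,1\}$ over dyadic $m$ is $\lesssim|\xi|^2$. Plancherel's theorem now yields (7).

*Step 3: choosing the scale.* Let $M=4^n$, and let $m$ range over the $n$ values $2^{n+1},\dots,2^{2n}$. By Step 2 and the Cauchy–Schwarz inequality, $\sum_m(\operatorname{avg}_Q|\Gamma_m|)^2\lesssim W_Q^4$. Consequently,

$$\sum_m\big(\operatorname{avg}_Q|\Gamma_m|\big)^{p/2}\lesssim W_Q^{p-2}\sum_m\operatorname{avg}_Q|\Gamma_m|\lesssim\sqrt n\,W_Q^p .$$

Summing over $Q$, we find one $m$ with $\||\Gamma_m|^{1/2}\|_{p,M}\lesssim n^{-1/(2p)}\|W\|_{p,M}$.

Fix $n$, depending only on $k_0$ and $p$, so large that the last two terms of (6) can be absorbed. Since $W$ is constant on unit squares, $\|W\|_p\le M\|W\|_{p,M}\le C(k_0,p)\|g\|_p$. □

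We now return to the periodic grid and its norms.

**Proposition 3.4.** *Let $\varepsilon>0$ and $2\le p<p_\kappa$. Let $A$ be symmetric with $\varepsilon I\preceq A\preceq\kappa\varepsilon I$.*

*(i) If $\mathcal A^\top(A\mathcal Av-g)=0$, then $\|\mathcal Av\|_p\lesssim\|g\|_p$.*

*(ii) If $H_Av=f+\mathcal A^\top g$, then $\|\mathcal Av\|_p\lesssim\|f\|+\|g\|_p$.*

*The constants depend only on $p,\kappa,\varepsilon$, and in (ii) also on $\mu$ and $\|B\|$.*

*Proof.* (i) Rescale so that the grid has unit spacing and $A$ has eigenvalues in $[1/K,K]$. Extend everything periodically to $\mathbb Z^2$, and put $G=\nabla v$ and $J=AG-g$. Since $\nabla^-\cdot J=0$, we have $J=(\nabla_2^-v',-\nabla_1^-v')$ for some $v':\mathbb Z^2\to\mathbb R$. Moreover,

$$G-J=(I-A)(I+A)^{-1}(G+J+g)+g.$$

So $|G-J|\le k_0|G+J|+2|g|$ with $k_0=(K-1)/(K+1)$, and $1+1/k_0=p_\kappa$.

Take a cut-off $\chi$ that equals 1 near one period cell, is supported in a box of side $O(N)$, and has differences $O(1/N)$. Subtract from $v$ and $v'$ their means over a slightly larger box. Apply Lemma 3.3 to $\chi v$ and $\chi v'$.

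The product rule adds terms of size $(|v|+|v'|)/N$, evaluated at neighbouring points. By the Sobolev–Poincaré inequality, their $p$-averages over the box are bounded by a multiple of the quadratic average of $|G|+|J|$. Testing the equation with $v$ bounds the latter by a multiple of $\|g\|\le\|g\|_p$. This proves (i).

(ii) Coercivity gives $\|v\|_V\lesssim\|f\|+\|g\|$. The function $f_1=f-(B^\top B+\lambda I)v$ has mean zero, so $f_1=\mathcal A^\top g_1$ with $g_1=\mathcal A(\mathcal A^\top\mathcal A)^{-1}f_1$. The field $g_1$ has mean zero, and the Fourier transform shows that $\|\mathcal Ag_1\|=\|f_1\|$. By (4), $\|g_1\|_p\lesssim\|f_1\|$. Now apply (i). □

## 4 Error Bounds for Inexact Gradients

### 4.1 Introduction

The term $M_H\delta_1\|\tilde w\|$ in (1) ignores two facts. The change in the Hessian is local, and it saturates, because $D^2\rho$ is bounded. We exploit both through the $K$-functionals of interpolation theory (Bergh and Löfström 1976).

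The error identity below is of dual-weighted residual type (Becker and Rannacher 2001). The use of higher integrability to handle perturbations of a coefficient appears in Bonito, DeVore and Nochetto (2013).

Sections 4.2–4.4 prove the upper bounds, and Section 4.5 shows that the exponents are optimal.

### 4.2 A computable bound

Put $h=c\delta_1/\gamma$. For a function $q\ge0$ on the sites, define

$$\mathcal N_1(q)=\min_{q=q'+q''}\big(h\|q'\|_2+\|q''\|_1\big),\qquad\mathcal N_2(q)=\min_{q=q'+q''}\big(h\|q'\|_\infty+\|q''\|_2\big).$$

Both are monotone and subadditive. Both minima are attained at $q'=\min\{q,\tau\}$ for some $\tau\ge0$, so a one-dimensional search evaluates them.

For a direction $d$ in parameter space with $\|d\|_\infty\le1$, write $\varphi=\Phi^\top d$ and $\tilde\varphi=\tilde\Phi^\top d$. Let $\tilde z$ be any vector. The natural choices are $0$ and an approximation of $\tilde H^{-1}\tilde\varphi$. Set

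$$P_w=\delta_1+\delta_2+c\Delta\,\mathcal N_2(|\mathcal A\tilde w|),\qquad P_z=2ch+\|\tilde\varphi-\tilde H\tilde z\|_*+c\Delta\,\mathcal N_2(|\mathcal A\tilde z|).$$

**Theorem 4.1.** *Assume (2), with any $\varepsilon\ge0$. Then*

$$\|e\|\le\eta_0:=2\mathcal N_2(|\mathcal A\tilde w|)+\frac c\mu P_w,$$

$$|\langle e,d\rangle|\le\eta(d,\tilde z):=2\mathcal N_1(|\mathcal A\tilde w|)+(\delta_1+\delta_2)\|\tilde z\|_V+\Delta\,\mathcal N_1(|\mathcal A\tilde w||\mathcal A\tilde z|)+\frac{P_wP_z}\mu .$$

*Proof.* Let $\omega=\min\{1,|\mathcal A(\hat u-\tilde u)|/\gamma\}$. Then $\|\omega\|_\infty\le1$ and $\|\omega\|\le h$, so

$$\langle\omega,q\rangle\le\mathcal N_1(q),\qquad\|\omega q\|\le\mathcal N_2(q). \tag{8}$$

By the properties of $\rho$, at every site

$$|D\rho(\mathcal A\hat u)-D\rho(\mathcal A\tilde u)|\le2\omega,\qquad\theta\,|D^2\rho(\mathcal A\hat u)-D^2\rho(\mathcal A\tilde u)|\le\Delta\omega.$$

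Consider the residuals with respect to the exact Hessian:

$$R=b-H\tilde w=(\tilde b-\tilde H\tilde w)+(\hat u-\tilde u)-(H-\tilde H)\tilde w,$$

$$S=\varphi-H\tilde z=(\tilde\varphi-\tilde H\tilde z)+(\varphi-\tilde\varphi)-(H-\tilde H)\tilde z.$$

We have $\|(H-\tilde H)v\|_*\le c\Delta\|\omega\mathcal Av\|$ and $\|\varphi-\tilde\varphi\|_*\le2ch$. Hence $\|R\|_*\le P_w$ and $\|S\|_*\le P_z$.

Now $e=(\Phi-\tilde\Phi)\tilde w+\Phi H^{-1}R$. The first term has norm at most $2\|\omega\mathcal A\tilde w\|$, and the second at most $cP_w/\mu$. This proves the first bound.

Pairing with $d$ and substituting $\varphi=H\tilde z+S$ gives

$$\langle e,d\rangle=\langle\varphi-\tilde\varphi,\tilde w\rangle+\langle\tilde z,R\rangle+\langle S,H^{-1}R\rangle. \tag{9}$$

In absolute value, these three terms are bounded respectively by

$$2\langle\omega,|\mathcal A\tilde w|\rangle,\qquad(\delta_1+\delta_2)\|\tilde z\|_V+\Delta\langle\omega,|\mathcal A\tilde w||\mathcal A\tilde z|\rangle,\qquad P_wP_z/\mu.$$

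Apply (8). □

Identity (9) holds for a general lower level objective. With $\tilde z=0$ and operator norm estimates, it gives (1).

The proof above uses neither the dimension nor the normalisation of the grid. It therefore covers the example of Power and Pawley, with unit spacing, unweighted sums, $\varepsilon=0$, $c\le2$ and $d=1$. In that setting,

$$2ch\le\frac{8\delta_1}\gamma,\qquad2\mathcal N_1(|\mathcal A\tilde w|)\le\frac{8\delta_1}\gamma\|\tilde w\|,\qquad c\Delta\,\mathcal N_2(|\mathcal A\tilde w|)\le c\Delta h\|\mathcal A\tilde w\|_\infty\le\frac{16\alpha}{\gamma^2}\delta_1\|\tilde w\|.$$

So $\eta(1,0)$ is at most the right-hand side of (1), term by term, with $C_H=1/\mu$, $M_\Phi=8/\gamma$ and $M_H=16\alpha/\gamma^2$. These are their constants, once the factor $\alpha$ is included in the Hessian.

### 4.3 Regular weights

The first uniform result includes the learning of a single TV parameter, for which $\mathcal A\theta=0$. It requires no additional linear solve.

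**Theorem 4.2.** *Let $\varepsilon>0$, assume (2), and suppose that*

$$\|\mathcal A\theta\|_4+\|B^\top y\|_4+\|u^\star\|_4+\|B^\top B\|_{4\to4}\le\Lambda.$$

*Then $\|e\|\le\eta_0\le C(\delta_1+\delta_2)$, where $C$ depends only on $\Lambda,\alpha,\gamma,\varepsilon,\mu$.*

In the anisotropic case, $\mathcal A$ acts separately on the horizontal and vertical weights.

*Proof.* Fix $2<p<\min\{4,p_\kappa\}$. Since $B^\top B$ is symmetric, $\|B\|^2\le\Lambda$. Strong convexity gives $\|\hat u\|_V\le\|B^\top y\|/\mu$. By (4) and coercivity, $\hat u$, $b$ and $w$ are bounded in $\ell^4$.

The optimality condition reads

$$\mathcal A^\top\big(\varepsilon\mathcal A\hat u+\theta D\rho(\mathcal A\hat u)\big)=f_0:=B^\top y-(B^\top B+\lambda I)\hat u,\qquad\|f_0\|_4\lesssim1.$$

Apply $\mathcal A_j$ to both sides. Note that $\mathcal A_jf_0=-\mathcal A^\top\big(f_0(\cdot+e_j)e_j\big)$. The fundamental theorem of calculus gives

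$$\mathcal A^\top\Big(\bar A\,\mathcal A(\mathcal A_j\hat u)+(\mathcal A_j\theta)D\rho(\mathcal A\hat u)+f_0(\cdot+e_j)e_j\Big)=0,$$

where $\bar A$ is symmetric with $\varepsilon I\preceq\bar A\preceq\kappa\varepsilon I$. By Proposition 3.4(i), $\|\mathcal A\mathcal A\hat u\|_p\lesssim1$. Hence the coefficient $A$ of $H$ satisfies $\|\mathcal A_jA\|_p\lesssim1$.

Next, $\mathcal A^\top A\mathcal Aw=f_1:=b-(B^\top B+\lambda I)w$, with $\|f_1\|_4\lesssim1$. Differencing again,

$$\mathcal A^\top\Big(A(\cdot+e_j)\,\mathcal A(\mathcal A_jw)+(\mathcal A_jA)\mathcal Aw+f_1(\cdot+e_j)e_j\Big)=0.$$

Proposition 3.4(i) gives $\|\mathcal A\mathcal Aw\|_p\lesssim1+\|\mathcal Aw\|_\infty$. Apply the second inequality of (4) to $\mathcal Aw$, with $\tau$ small. Absorbing the resulting term, we obtain $\|\mathcal Aw\|_\infty\lesssim1$.

Finally,

$$\tilde H(w-\tilde w)=(\tilde b-\tilde H\tilde w)+(\hat u-\tilde u)+(\tilde H-H)w,$$

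so $\mu\|w-\tilde w\|_V\le\delta_2+\delta_1+c\Delta h\|\mathcal Aw\|_\infty$. Therefore

$$\mathcal N_2(|\mathcal A\tilde w|)\le h\|\mathcal Aw\|_\infty+\|\mathcal A(w-\tilde w)\|\lesssim\delta_1+\delta_2,$$

and the bound on $\eta_0$ follows. □

### 4.4 Arbitrary weights

Weights that are learnt pixel by pixel need not be regular. The next result assumes only $0\le\theta\le\alpha$, and allows any data.

**Theorem 4.3.** *Let $\varepsilon>0$ and $0<s\le1$. Assume (2) with $\delta_1,\delta_2\le1$.*

*(a) Let $s<2/\sqrt\kappa$. If $\|d\|_\infty\le1$ and $\|\tilde\varphi-\tilde H\tilde z\|_*\le\delta_2$, then*

$$\eta(d,\tilde z)\le C(1+\|\tilde b\|)(\delta_1^s+\delta_2).$$

*Moreover,*

$$\|e\|_1\le C(1+\|\tilde b\|)(\delta_1^s+\delta_2). \tag{10}$$

*(b) If the Euclidean rule (3) holds, then (10) holds whenever $s<2/(\sqrt\kappa-1)$.*

*In both parts, $C$ depends only on $s,\alpha,\gamma,\varepsilon,\mu,\|B\|$.*

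*Proof.* Let $w^\circ=\tilde H^{-1}\tilde b$ and $z^\circ=\tilde H^{-1}\tilde\varphi$. We have $\tilde\varphi=-\mathcal A^\top(d\,D\rho(\mathcal A\tilde u))$ and $|d\,D\rho|\le1$. So Proposition 3.4(ii) gives, for $2\le p<p_\kappa$,

$$\|\mathcal Aw^\circ\|_p\lesssim\|\tilde b\|,\qquad\|\mathcal Az^\circ\|_p\lesssim1. \tag{11}$$

Coercivity gives $\|z^\circ\|_V\lesssim1$ and $\|\tilde w-w^\circ\|_V+\|\tilde z-z^\circ\|_V\lesssim\delta_2$.

(a) Take $p=4/(2-s)\in(2,4]$. The condition $p<p_\kappa$ is equivalent to $s<2/K$.

If $\|q\|_{p/2}=1$, then for every $\tau>0$,

$$\|q1_{q\le\tau}\|_2\le\tau^{1-p/4},\qquad\|q1_{q>\tau}\|_1\le\tau^{1-p/2}.$$

If instead $\|q\|_p=1$, then $\|q1_{q>\tau}\|_2\le\tau^{1-p/2}$. Choose $\tau=h^{-4/p}$ in the first case and $\tau=h^{-2/p}$ in the second. By homogeneity,

$$\mathcal N_1(q)\le2h^s\|q\|_{p/2},\qquad\mathcal N_2(q)\le2h^{s/2}\|q\|_p.$$

Apply these bounds to $w^\circ$ and $z^\circ$ using (11). Put the differences $\tilde w-w^\circ$ and $\tilde z-z^\circ$ into the part $q''$. This gives

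$$\begin{aligned}\mathcal N_1(|\mathcal A\tilde w||\mathcal A\tilde z|)&\lesssim(1+\|\tilde b\|)(\delta_1^s+\delta_2),\\ P_w&\lesssim(1+\|\tilde b\|)(\delta_1^{s/2}+\delta_2),\\ P_z&\lesssim\delta_1^{s/2}+\delta_2.\end{aligned} \tag{12}$$

The remaining terms of $\eta$ are $\lesssim(1+\|\tilde b\|)(\delta_1+\delta_2)$, which proves the bound on $\eta$. For (10), choose $\tilde z=z^\circ$ and take the supremum over $d$.

(b) Take $p=2+s$. Now $p<p_\kappa$ is equivalent to $s<2/(K-1)$.

We have $H_{\bar A}(\tilde u-\hat u)=\nabla E(\tilde u)$, where $\bar A$ is the average of the Hessian coefficient along the segment from $\hat u$ to $\tilde u$. By (3) and Proposition 3.4(ii), $\|\omega\|_p\lesssim\delta_1$. Since $\omega\le1$, it follows that $\|\omega\|_{p/s}\lesssim\delta_1^s$.

As $s/p+2/p=1$, Hölder's inequality and (11) give

$$\langle\omega,|\mathcal Aw^\circ||\mathcal Az^\circ|\rangle\lesssim\delta_1^s\|\tilde b\|,\qquad\|\omega\mathcal Aw^\circ\|^2\lesssim\delta_1^s\|\tilde b\|^2,\qquad\|\omega\mathcal Az^\circ\|^2\lesssim\delta_1^s.$$

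The proof of Theorem 4.1 remains valid with $\mathcal N_1(q)$ replaced by $\langle\omega,q\rangle$ and $\mathcal N_2(q)$ by $\|\omega q\|$. With these replacements and $\tilde z=z^\circ$, the estimates (12) hold again. This proves (10). □

Since $\|\tilde b\|\le\|u^\star\|+\|B^\top y\|/\mu+1$, (10) is also an *a priori* bound. For uniformly bounded data and forward operators, one pair of tolerances achieves a given gradient accuracy on every grid.

### 4.5 Optimality of the exponents

Consider anisotropic TV with $B=I$, and fix $\alpha,\gamma,\varepsilon>0$ and $\lambda\ge0$. Identify the pixel $x$ with the square $(x+[0,1)^2)/N$ in the unit torus, and sample functions at $x/N$. Let $U_0=(\frac18,\frac14)\times\mathbb R/\mathbb Z$.

Fix smooth periodic functions $u_0$ and $d_0$ of $x_1$ such that:

- $u_0=0$ on $[0,\frac38]$ and $u_0'\ge2\gamma$ on $[\frac12,\frac34]$;
- $0\le d_0\le1$, $d_0\not\equiv0$, and $d_0$ is supported in $(\frac12,\frac34)$.

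Let $a$ be a coefficient with values in $[\varepsilon,\kappa\varepsilon]$, piecewise constant on finitely many rectangles, and equal to $\varepsilon$ outside $U_0$. On horizontal edges put $\theta=\gamma(a-\varepsilon)/2\in[0,\alpha]$ and $d=d_0$. On vertical edges put $\theta=d=0$.

Take $N$ large and $y=(1+\lambda)u_0+\varepsilon\mathcal A^\top\mathcal Au_0$. Since $\mathcal Au_0=0$ wherever $\theta\ne0$,

$$\hat u=u_0,\qquad H=(1+\lambda)I+\mathcal A^\top\operatorname{diag}(a,\varepsilon)\mathcal A,\qquad\varphi=-\mathcal A_1^\top d_0.$$

Finally set $u^\star=\hat u-\varphi$, so that $w=H^{-1}\varphi$. Both $y$ and $u^\star$ are bounded uniformly in $N$ and $a$.

We choose $a$ so that $\mathcal A_1w$ concentrates on a small set. The construction adapts the staircase laminates of Faraco (2003) and uses the classical correctors for layered media (Tartar 2009). For $1<t<K$, let

$$F=\frac{K-t}{t(Kt-1)}.$$

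Then $Ft^2<1$, and differentiating $\log F$ at $t=1$ gives

$$\lim_{t\downarrow1}\frac{2\log(Ft^2)}{\log F}=\frac2K,\qquad\lim_{t\downarrow1}\frac{-\log(Ft^2)}{\log t}=\frac2{K-1}. \tag{13}$$

**Lemma 4.4.** *Fix $t\in(1,K)$. There are $c_0,C>0$ with the following property. For all $j\ge1$ and $\vartheta>0$, there exist a coefficient $a$ as above, a finite union of rectangles $U_j\subset U_0$, and a function $Z$ on the torus such that:*

*(i) $a=K\varepsilon$ and $Z\ge c_0t^j$ on $U_j$, and $F^j/16\le|U_j|\le F^j/4$;*

*(ii) $\int Z^4\le C\sum_{i=0}^j(Ft^4)^i$;*

*(iii) $\|\mathcal A_1w-Z\|_{L^2}\le\vartheta$ for all sufficiently large $N$.*

*Proof.* Let $w_a\in H^1$ be the periodic solution of

$$-\partial_1(a\,\partial_1w_a)-\varepsilon\,\partial_2^2w_a+(1+\lambda)w_a=d_0'.$$

*Convergence of the grid solution.* For fixed $a$, the grid solutions $w$ are bounded in the energy norm. Test the grid equation with samples of smooth functions, and use that the sampled coefficient converges boundedly almost everywhere. This shows that $(w,\mathcal Aw)$ converges weakly in $L^2$ to $(w_a,\nabla w_a)$. The energies $\langle Hw,w\rangle=\langle\varphi,w\rangle$ also converge to the continuum energy, so the convergence is strong. It therefore suffices to arrange $\|\partial_1w_a-Z\|_{L^2}\le\vartheta/2$.

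*The starting coefficient.* Let $a_0=K\varepsilon$ on $U_0$ and $a_0=\varepsilon$ elsewhere. The solution $w_0=w_{a_0}$ depends only on $x_1$, and $w_0'$ is bounded. The function $J=a_0w_0'+d_0$ satisfies

$$-J''+\frac{1+\lambda}{a_0}J=\frac{1+\lambda}{a_0}d_0\ge0.$$

The strong maximum principle gives $J>0$. Hence $w_0'\ge c_0>0$ on $U_0$.

*Two lamination steps.* Suppose $a$ equals a constant $a_*$ on a finite union of open rectangles $U$. Form $a_n$ by replacing $a$ on $U$ with a two-valued pattern of period $1/n$. Let $g\in C_c^\infty(U)$.

First, let the pattern depend on $x_1$ and have harmonic mean $a_*$. Choose $p_n(x_1)=O(1/n)$ with $p_n'=a_*/a_n-1$ on $U$. On $U$,

$$a_n\,\partial_1(w_a+p_ng)=a_*\partial_1w_a+(a_n-a_*)(\partial_1w_a-g)+O(1/n).$$

So $w_a+p_ng$ solves the equation for $a_n$ up to an $H^{-1}$ residual of at most $C\|\partial_1w_a-g\|_{L^2(U)}+O(1/n)$. Since $g$ is arbitrary,

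$$\partial_1w_{a_n}-(a/a_n)\,\partial_1w_a\to0\quad\text{in }L^2.$$

Second, let the pattern depend on $x_2$ and have arithmetic mean $a_*$. Choose $p_n(x_2)=O(1/n)$ with $p_n'=a_n-a_*$ on $U$. For $v\in H^1$,

$$\int(a_n-a_*)\,g\,\partial_1v=\int p_n\,(\partial_1g\,\partial_2v-\partial_2g\,\partial_1v)=O(1/n)\,\|v\|_{H^1}.$$

Approximating $\partial_1w_a$ on $U$ by $g$, we see that the residual of $w_a$ tends to zero in $H^{-1}$. Hence $\partial_1w_{a_n}\to\partial_1w_a$ in $L^2$.

*The staircase.* Start with $Z=w_0'$. Given $U_i$, on which $a=K\varepsilon$, do the following.

1. Laminate $U_i$ in $x_1$, with the value $K\varepsilon/t$ in proportion $(K-1)/(Kt-1)$ and the value $\kappa\varepsilon$ otherwise. The harmonic mean is $K\varepsilon$. Multiply $Z$ by $t$ on the first phase and by $1/K$ on the second.
2. Laminate the first phase in $x_2$, with the value $K\varepsilon$ in proportion $(K-t)/(t(K-1))$ and the value $\varepsilon$ otherwise. The arithmetic mean is $K\varepsilon/t$. Let $U_{i+1}$ be the new part on which $a=K\varepsilon$.

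The product of the two proportions is $F$. Choose the $2j$ frequencies successively, each sufficiently large. Then $\|\partial_1w_a-Z\|_{L^2}\le\vartheta/2$, and each $|U_i|$ is within a factor 2 of $F^i|U_0|=F^i/8$.

By construction, $Z=w_0'$ outside $U_0$, $|Z|\le t^{i+1}|w_0'|$ on $U_i\setminus U_{i+1}$, and $Z=t^jw_0'$ on $U_j$. This gives (i) and (ii). □

**Theorem 4.5.** *Consider anisotropic TV with $B=I$ and any fixed $\alpha,\gamma,\varepsilon>0$ and $\lambda\ge0$.*

*(a) Let $s>\min\{1,2/\sqrt\kappa\}$. There is a sequence of grids, weights $0\le\theta\le\alpha$, data and approximations satisfying (2), such that $\delta_2=0$, $\delta_1\to0$ and*

$$\|e\|_1/\delta_1^s\to\infty,$$

*while $\|y\|_\infty$, $\|u^\star\|_\infty$ and $\|\tilde b\|$ stay bounded.*

*(b) If $s>\min\{1,2/(\sqrt\kappa-1)\}$, there is such a sequence that also satisfies (3).*

*Proof.* Use the instances above, with $\tilde u=\hat u+v$ and $\tilde w=\tilde H^{-1}\tilde b$. Then

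$$\langle e,d\rangle=\langle\varphi,H^{-1}\varphi\rangle-\langle\tilde\varphi,\tilde H^{-1}(\varphi+v)\rangle.$$

*The case $s>1$.* Take $a\equiv\varepsilon$, a fixed large $N$, and $v=\tau\varphi$ with $\tau\to0$. For small $\tau$ we have $\tilde\varphi=\varphi$ and $\tilde H=H$. Thus $|\langle e,d\rangle|=\tau\langle\varphi,H^{-1}\varphi\rangle$, while $\|\nabla E(\tilde u)\|=\tau\|H\varphi\|$. This proves both parts, so from now on $s\le1$.

*A lower bound for the error.* Since $\mathcal A\hat u=0$ on the support of $\theta$,

$$H-\tilde H=\mathcal A_1^\top\big[(a-\varepsilon)\min\{1,|\mathcal A_1v|/\gamma\}\big]\mathcal A_1 .$$

The variational characterisation of $\tilde H^{-1}$ gives

$$\langle\varphi,\tilde H^{-1}\varphi\rangle\ge2\langle\varphi,w\rangle-\langle\tilde Hw,w\rangle=\langle\varphi,H^{-1}\varphi\rangle+\langle(H-\tilde H)w,w\rangle.$$

Therefore

$$|\langle e,d\rangle|\ge\big\langle(a-\varepsilon)\min\{1,|\mathcal A_1v|/\gamma\},\,|\mathcal A_1w|^2\big\rangle-C\big(\|v\|+\|\tilde\varphi-\varphi\|_*\big). \tag{14}$$

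Apply Lemma 4.4 with $\vartheta=\zeta t^jF^{j/2}$, where $\zeta>0$ is small and independent of $j$. For each $j$, take $N$ sufficiently large. By Chebyshev's inequality,

$$|\mathcal A_1w|\ge c_0t^j/2\quad\text{on }U_j,\text{ outside a set of measure at most }C\zeta^2F^j. \tag{15}$$

Constants denoted by $C$ are independent of $j$, $\zeta$ and $N$.

(a) By (13), choose $t$ with $2\log(Ft^2)/\log F<s$. Let $v=\gamma/N$ on the pixels of $U_j$ with odd first index, and $v=0$ elsewhere.

Then $\tilde\varphi=\varphi$ and $\|v\|\le\gamma/N$. Outside a set of measure tending to zero as $N\to\infty$, we have $|\mathcal A_1v|=\gamma1_{U_j}$ and $\mathcal A_2v=0$. Both differences are at most $\gamma$ in modulus everywhere. So (2) holds with $\delta_1=CF^{j/2}$.

For $\zeta$ small, (14) and (15) give $|\langle e,d\rangle|\gtrsim(Ft^2)^j$. By the choice of $t$, the ratio $(Ft^2)^j/F^{js/2}$ tends to infinity.

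(b) By (13), choose $t$ with $-\log(Ft^2)/\log t<s\le1$. Then $Ft^3>1$, and so $\int Z^4\le C(Ft^4)^j$.

Put $\tau=\zeta t^{-j}$, and let $\tilde u$ solve $\nabla E(\tilde u)=\tau\varphi$. Then (3) holds with $\delta_1=C\tau$, and $\|v\|_V+\|\tilde\varphi-\varphi\|_*\le C\tau$.

We compare $v$ with its linearisation $\tau w$. The function $g(\xi)=\rho_\gamma'(\xi)-2\xi/\gamma$ is $(2/\gamma)$-Lipschitz, and $|g(\xi)|\le\xi^2/\gamma^2$. Since $Hw=\varphi$,

$$\nabla E(\hat u+\tau w)-\nabla E(\tilde u)=\mathcal A_1^\top\big(\theta\,g(\tau\mathcal A_1w)\big).$$

Strong convexity and Lemma 4.4 give

$$\|v-\tau w\|_V\le C\|g(\tau\mathcal A_1w)\|\le C\big(\tau^2\|Z\|_{L^4}^2+\tau\vartheta\big)\le C\zeta^2F^{j/2}.$$

Hence $\|\mathcal A_1v-\tau Z\|_{L^2}\le C\zeta^2F^{j/2}$. On $U_j$ we have $\tau Z\ge c_0\zeta$. So $|\mathcal A_1v|\ge c_0\zeta/2$ there, outside a set of measure at most $C\zeta^2F^j$.

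Fix $\zeta$ so small that this bound and (15) hold together on at least half of $U_j$. Then (14) gives

$$|\langle e,d\rangle|\ge c_1(Ft^2)^j-Ct^{-j},$$

with $c_1>0$ independent of $j$. The first term dominates because $Ft^3>1$. Finally, $(Ft^2)^j/t^{-js}\to\infty$ by the choice of $t$.

In both parts $\tilde b=\varphi+v$ is bounded, and $\|e\|_1\ge|\langle e,d\rangle|$. □

## 5 Conclusions and Future Work

### 5.1 Conclusions

For smoothed TV, Theorem 4.1 replaces the Lipschitz constant of the Hessian in (1) by quantities read off from the computed adjoint vectors. Its bounds can serve directly as the error test in Algorithm 4 of Power and Pawley (2021).

On periodic grids with $\varepsilon>0$, the dependence on the resolution disappears. For regular weights and bounded data, the computable bound is linear in both tolerances. For arbitrary bounded weights, the supremum of the exponents of $\delta_1$ for which (10) holds on all grids is

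$$\min\Big\{1,\frac2{\sqrt\kappa}\Big\}\ \text{ under (2)},\qquad\min\Big\{1,\frac2{\sqrt\kappa-1}\Big\}\ \text{ under (2) and (3)}.$$

With one additional linear solve, the computable directional bound $\eta$ attains every exponent below the first of these.

### 5.2 Future work

We have not decided whether the limiting exponents are themselves admissible when $\kappa\ge4$ and $\kappa\ge9$, respectively. The bounds $\eta_0$ and $\eta$ are fully explicit, but the constants in Theorems 4.2 and 4.3 are not, and we report no numerical experiments.

Theorem 4.5 concerns worst-case approximations that satisfy a stopping rule. The iterates of a particular solver may behave better. Uniform bounds for $\varepsilon=0$, for other boundary conditions and for three-dimensional images are not treated here.
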